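\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\nctd}{NCTD}
\DeclareMathOperator{\rtd}{RTD}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\dist}{dist}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\calY}{\mathcal Y}

\title{Collusion-Free Teaching of Graph Neighborhoods\\ Can Be Nearly Quadratic in the VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khazaliya and Kuske proved that the closed neighborhoods of a planar graph have non-clashing teaching dimension ($\nctd$) at most their VC dimension. They asked how the two parameters are related beyond planar graphs, in particular under linear neighborhood complexity. The inequality was recently refuted for arbitrary concept classes. This does not settle the question for graphs, because the class of all closed neighborhoods of a graph is its own dual.

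We construct split graphs whose closed neighborhoods have VC dimension at most $D$ and $\nctd=\Omega(D^2/\log^2D)$. This is optimal up to the logarithmic factors, and the same bounds hold for the class of all balls of these graphs. In contrast, if the closed neighborhoods of a graph leave at most $c|A|$ traces on every nonempty vertex set $A$, then their $\nctd$ is at most $(2+o(1))\log_2c$. Consequently, among graphs with this property, the largest $\nctd$ and the largest VC dimension are both $\Theta(\log c)$.
\end{abstract}

\section{Introduction}

In machine teaching, a teacher who knows the target concept picks a few labeled examples from which a learner must recover it. The examples should not merely encode the concept, and the criterion of Goldman and Mathias~\cite{GM} is the usual way to forbid this. Among the batch models that meet the criterion, \emph{non-clashing teaching}~\cite{KSZ,FKSSZ} uses the fewest examples.

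Let $\calC$ be a finite family of subsets of a domain $X$. A \emph{teaching map} $T$ gives each concept $C\in\calC$ a set $T(C)\subseteq X$. It is \emph{non-clashing} if $T(C)\cup T(C')$ meets $C\triangle C'$ for all distinct $C,C'\in\calC$. The least possible value of $\max_C|T(C)|$ over such maps is $\nctd(\calC)$. The \emph{recursive teaching dimension} $\rtd(\calC)$ is the least $k$ such that every nonempty subfamily has a member that $k$ labeled examples single out within that subfamily. Removing such members one at a time shows that $\nctd(\calC)\le\rtd(\calC)$. All logarithms are to base two.

\paragraph{Non-clashing teaching and VC dimension.}
The \emph{traces} of $\calC$ on a set $S$ are the sets $C\cap S$ with $C\in\calC$. The VC dimension $\vc(\calC)$ is the largest size of a set $S$ with $2^{|S|}$ traces. Hu, Wu, Li and Wang~\cite{HWLW} proved that $\rtd(\calC)=O(\vc(\calC)^2)$. Kirkpatrick, Simon and Zilles~\cite{KSZ} asked whether $\nctd(\calC)\le\vc(\calC)$ always holds. Two recent preprints~\cite{BCIM,Ref} give a negative answer, and in fact $\nctd$ can be quadratic in the VC dimension.

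\paragraph{Teaching in graphs.}
For a graph $G$, let $\calN_G=\{N[v]:v\in V(G)\}$ be the class of its closed neighborhoods, and let $\calB_G$ be the class of its balls of all radii. Chalopin, Chepoi, Mc Inerney and Ratel~\cite{CCMR} verified the inequality $\nctd\le\vc$ for balls in trees and in interval graphs, and suggested that some classes $\calB_G$ might violate it. Bhore, Khazaliya and Mc Inerney~\cite{BKM} studied closed neighborhoods. Khazaliya and Kuske~\cite{KK} then proved that $\nctd(\calN_G)\le2$ for planar $G$, which gives the inequality for these classes.

Any concept class can be represented by \emph{some} of the closed neighborhoods of a split graph. The remaining neighborhoods of that graph, however, represent the dual class, in which examples and concepts exchange roles. The VC dimension of the dual can be exponentially larger than that of the original class~\cite{As}. To separate $\nctd(\calN_G)$ from $\vc(\calN_G)$, one therefore needs a class that is hard to teach although \emph{both} its VC dimension and its dual VC dimension are small. As far as we know, no such bound on the dual has been established for the classes of~\cite{BCIM,Ref}.

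\paragraph{Linear neighborhood complexity.}
We say that $G$ has \emph{neighborhood complexity at most $c$} if $\calN_G$ has at most $c|A|$ traces on every nonempty $A\subseteq V(G)$. A graph class has \emph{linear neighborhood complexity} if one constant $c$ works for all its members. Examples are the classes of bounded expansion~\cite{RSS}, of bounded twin-width~\cite{BKRTW} and of bounded merge-width~\cite{BG}, as well as small hereditary classes~\cite{SZZ}. Khazaliya and Kuske~\cite{KK} proposed these classes as the next setting in which to compare $\nctd$ with $\vc$. Their VC dimension is $O(\log c)$, so \cite{HWLW} gives $\nctd(\calN_G)=O(\log^2c)$.

\paragraph{Our results.}
Our main result, Theorem~\ref{thm:lower}, gives for every $d\ge2$ a split graph $G$ with
\[
\vc(\calN_G)\le\vc(\calB_G)=O(d\log d)
\qquad\text{and}\qquad
\nctd(\calB_G)\ge\nctd(\calN_G)\ge d^2/4 .
\]
Thus no bound of the form $O(\vc^{2-\varepsilon})$ holds for neighborhoods or for balls in general graphs, and the bound of~\cite{HWLW} is nearly optimal for both. The construction does not use the results of~\cite{BCIM,Ref}. Its one substantial external ingredient is Otto's theorem on finite groups without short coset cycles~\cite{Otto}.

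For graphs of neighborhood complexity at most $c$, Theorem~\ref{thm:upper} gives
\[
\nctd(\calN_G)\le2\log c+\log\log c+7 ,
\]
which is tight up to a constant factor. The largest $\nctd$ among these graphs is therefore at most $2+o(1)$ times their largest VC dimension. This compares two worst cases. We do not claim a linear bound in the VC dimension of each individual graph.

\paragraph{Organization of the paper.}
Section~\ref{sec:upper} treats linear neighborhood complexity, and Section~\ref{sec:lower} proves the lower bound. The two sections are independent. Section~\ref{sec:conclusion} lists open problems.

\section{An Upper Bound for Linear Neighborhood Complexity}\label{sec:upper}

In this section, we show that linear neighborhood complexity reduces teaching to subfamilies of bounded size, at the price of two examples.

\begin{theorem}\label{thm:upper}
Let $G$ have neighborhood complexity at most $c$, where $c\ge2$, and put $b=30c^2\log c$. Then
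\[
\nctd(\calN_G)\le\rtd(\calN_G)\le2\log c+\log\log c+7 .
\]
Moreover, $\nctd(\calN_G)\le2+\max\{\nctd(\calF):\calF\subseteq\calN_G,\ 1\le|\calF|\le b\}$.
\end{theorem}

The proof looks for two examples that are labeled alike by almost all concepts. This step is due to Moran, Shpilka, Wigderson and Yehudayoff~\cite{MSWY}, who apply it repeatedly. Here one application suffices. We use Haussler's packing lemma~\cite{Ha} in the following form; see \cite{Mu} or \cite[Section~5.3]{Ma}.

\begin{lemma}[Packing lemma]\label{lem:packing}
Let $\mathcal P$ be a family of subsets of an $m$-element set, of VC dimension at most $D$, where $D\ge1$. Suppose that any two members differ in at least $\delta\ge1$ elements. Then $|\mathcal P|$ is at most twice the largest number of traces of $\mathcal P$ on a set of size at most $\lceil4Dm/\delta\rceil$.
\end{lemma}

\begin{lemma}\label{lem:two}
Under the assumptions of Theorem~\ref{thm:upper}, every nonempty $\calF\subseteq\calN_G$ admits at most two labeled examples that are consistent with at least one and at most $b$ members of $\calF$.
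\end{lemma}

\begin{proof}
Let $m=|\calF|$. If $m\le2$, no example is needed. Otherwise, call $\{C\in\calF:x\in C\}$ the \emph{column} of the vertex $x$, and let $n\ge2$ be the number of distinct columns. One vertex for each column suffices to tell the members of $\calF$ apart, so $m\le cn$.

Since $x\in N[v]$ if and only if $v\in N[x]$, the columns have at most $cs$ traces on any $s$ members of $\calF$. The inequality $2^s\le cs$ forces $s\le3\log c$, so the columns have VC dimension at most $D=\lfloor3\log c\rfloor$. Let $\delta$ be the least size of the symmetric difference of two distinct columns. By Lemma~\ref{lem:packing},
\[
n\le2c\lceil4Dm/\delta\rceil\le10cDm/\delta ,
\]
and hence $\delta\le10c^2D\le b$. Take vertices $x,y$ whose columns attain $\delta$, and a concept containing exactly one of them. Its labels on $x$ and $y$ are consistent with at most $\delta$ members of $\calF$.
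\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In any nonempty subfamily, Lemma~\ref{lem:two} leaves at most $b$ consistent concepts. While at least two remain, take an example on which they disagree and give it its less frequent label. This singles out one concept with at most $2+\log b$ examples in total, which proves the first bound.

For the second bound, apply Lemma~\ref{lem:two}, remove the consistent concepts, and repeat. This partitions $\calN_G$ into parts of size at most $b$. Teach each concept by the examples that selected its part, together with its set in an optimal non-clashing map for that part. The former examples distinguish it from all concepts in later parts, and the latter handle pairs within a part.
\end{proof}

For fixed $c$, the last argument runs in polynomial time and finds a map within two examples of the optimum. Finding the optimum itself is NP-hard already for families of neighborhoods in planar graphs~\cite{KK}.

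The order $\log c$ is tight. Take an independent set $S$ of size $k$ and a clique with one vertex for each subset of $S$, adjacent to exactly that subset within $S$. This graph has at most $c=2^{k+1}$ vertices, so its neighborhood complexity is at most $c$. Its VC dimension is at least $k=\log c-1$. Among the $2^k$ neighborhoods centered in the clique, $k2^{k-1}$ pairs differ in a single example, and an example in a teaching set serves at most one such pair. Hence $\nctd\ge k/2$.

\section{A Nearly Quadratic Lower Bound}\label{sec:lower}

In this section, we prove our main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ such that, for every integer $d\ge2$, some split graph $G$ of diameter at most two satisfies
\[
\vc(\calN_G)\le\vc(\calB_G)\le Kd\log d
\qquad\text{and}\qquad
\nctd(\calB_G)\ge\nctd(\calN_G)\ge d^2/4 .
\]
\end{theorem}

We build a concept class in $d$ levels. Each level gives every concept $d$ new neighbors in an auxiliary graph, and no example separates a concept from more than two of its neighbors (Lemma~\ref{lem:sensitivity}). This forces $d^2/4$ examples. A direct product of the levels would do the same, but every level would add $d$ to the VC dimension. To avoid this, all levels share one set of $d$ colors, and moves of color $j$ on one level erase the information carried by color $j$ on the levels below. Lemmas~\ref{lem:primal} and~\ref{lem:dual} turn this into bounds on the number of traces of the class and of its dual.

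All constants hidden in $O(\cdot)$ in this section are absolute. In particular, they do not depend on the level.

\subsection{Finite Graphs That Locally Resemble Colored Trees}\label{sub:geometry}

Let a group be generated by a finite set $E$ of nontrivial involutions, and write $\langle\alpha\rangle$ for the subgroup generated by $\alpha\subseteq E$. A \emph{coset cycle} of length $n\ge2$ is a cyclic sequence $(h_i,\alpha_i)_{i=1}^n$ with $\alpha_i\subseteq E$ and $h_1\cdots h_n=1$, such that
\[
h_i\in\langle\alpha_i\rangle\setminus
\bigl(\langle\alpha_{i-1}\cap\alpha_i\rangle\cdot\langle\alpha_i\cap\alpha_{i+1}\rangle\bigr)
\qquad\text{for all }i .
\]
If $\alpha_i$ is disjoint from $\alpha_{i-1}$ and $\alpha_{i+1}$, this condition just says that $1\ne h_i\in\langle\alpha_i\rangle$.

\begin{theorem}[Otto~\cite{Otto}; see also~\cite{Otto2}]\label{thm:otto}
For every finite set $E$ and every $N$, some finite group is generated by $E$ as a set of nontrivial involutions and has no coset cycle of length at most $N$.
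\end{theorem}

Finite structures of a similar kind were used in multiclass learning by Brukhim et al.~\cite{BCDMY}.

Fix an integer $R\ge2$, put $\rho=10R$, and let every element of $E$ have a \emph{color} in $[d]$. Let $\Gamma$ be the Cayley graph of a group given by Theorem~\ref{thm:otto} with $N=4\rho$. Its edges $\{v,ve\}$ inherit the colors of the generators $e$. A \emph{$j$-slab} is a connected component of the graph obtained by deleting all edges of color $j$, and $Z_j(v)$ is the $j$-slab containing $v$. An \emph{object} is a slab or a single vertex. Every object is thus a coset $v\langle\alpha\rangle$. A \emph{bridge} from an object $Y$ to an object $Y'$ is a path of length between $1$ and $\rho$ that meets $Y$ exactly in its first vertex and $Y'$ exactly in its last vertex.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] A path of length at most $2\rho$ is the unique shortest path between its ends. If its ends lie in the same $j$-slab, then it has no edge of color $j$. Hence every ball of radius at most $\rho$ induces a tree, and an object that meets the ball meets it in a subtree.
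\item[(b)] If there is a bridge from $Y$ to $Y'$, then it is unique, and $Y\cap Y'=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
We read a path as the sequence of pairs $(e,\{e\})$ of its generators. Consecutive sets in this sequence are disjoint.

(a) A cycle of length at most $4\rho$ in $\Gamma$ would be a coset cycle, which proves the first claim. Suppose that a path as in the second claim has an edge of color $j$. Shorten it so that its first and last edges have color $j$. Its ends are still distinct vertices of one $j$-slab. It can therefore be closed up by a pair $(h,\alpha)$, where $h\ne1$ and $\alpha$ consists of all generators of colors other than $j$. This is a coset cycle of length at most $2\rho+1$, a contradiction.

(b) Let $Y$ and $Y'$ be cosets of $\langle\alpha\rangle$ and $\langle\alpha'\rangle$, and let $P$ be a bridge from $y\in Y$ to $y'\in Y'$. Its first generator is not in $\alpha$, and its last generator is not in $\alpha'$.

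Let $P'$ be a second bridge, from $z$ to $z'$. If $y=z$ or $y'=z'$, both bridges lie in one ball of radius $\rho$, and (a) gives $P=P'$. Otherwise, the path $P$, the pair $(y'^{-1}z',\alpha')$, the reverse of $P'$ and the pair $(z^{-1}y,\alpha)$ form a coset cycle of length at most $2\rho+2$, which is impossible.

Finally, suppose that $z\in Y\cap Y'$. Since $y'\notin Y$ and $y\notin Y'$, neither $y'^{-1}z$ nor $z^{-1}y$ lies in $\langle\alpha\cap\alpha'\rangle$. So $P$, followed by $(y'^{-1}z,\alpha')$ and $(z^{-1}y,\alpha)$, is again a short coset cycle.
\end{proof}

In particular, if $\dist(u,Y)\le R$, there is a unique shortest path from the vertex $u$ to the object $Y$. We call its last vertex the \emph{projection} of $u$ on $Y$. Also, if $\dist(u,v)\le R$, then $\dist(u,Z_j(v))$ is the position of the last edge of color $j$ on the path from $u$ to $v$, or $0$ if there is no such edge.

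The next lemma describes how a vertex sees a family of objects.

\begin{lemma}\label{lem:gate}
Let $\calY$ be a family of objects and let $v$ be a vertex. Call $Y\in\calY$ \emph{visible} if $\dist(v,Y)\le R$. There is a vertex $a$ with $\dist(v,a)\le R$, called the \emph{gate} of $v$, such that:
\begin{enumerate}
\item[(i)] every visible object contains $a$, or the shortest path from $v$ to it passes through $a$;
\item[(ii)] all visible objects contain $a$, or $a$ lies on a bridge of length at most $2R$ between two of them.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the tree induced by the ball of radius $R$ around $v$. Let $a$ be a vertex satisfying (i) that is farthest from $v$; the vertex $v$ itself satisfies (i). Suppose that a visible object $Y'$ does not contain $a$, and let $aa'$ be the next edge on the path from $v$ to $Y'$. Since $a'$ violates (i), some visible object $Y$ lies entirely on the side of $aa'$ that contains $a$. By (i), it contains $a$ or lies beyond $a$ as seen from $v$. So the path from $Y$ to $Y'$ in the tree is a bridge through $a$.
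\end{proof}

We record two consequences. First, if $Y\in\calY$ does not contain the gate $a$, or if $Y=\{a\}$, then
\begin{equation}\label{eq:gate}
\dist(v,Y)\ \text{ and }\ \dist(v,a)+\dist(a,Y)\ \text{ are equal or both exceed }R .
\end{equation}
Second, let $P(0),P(1),\dots$ be the vertices of a path $P$ of length at most $2R$, and let $Y$ be an object within distance $R$ of $P$. By Lemma~\ref{lem:geometry}(a),
\begin{equation}\label{eq:line}
\dist(P(t),Y)=r_Y+\dist(t,I_Y)
\end{equation}
for a number $r_Y$ and an interval $I_Y$, which is a single point unless $r_Y=0$. For $t\notin I_Y$, the shortest path from $P(t)$ to $Y$ starts along $P$, in the direction of $I_Y$.

We will combine these formulas with the standard fact that $k$ affine functions of at most three real variables have $O(k^3)$ sign vectors in $\{-,0,+\}^k$.

\subsection{The Construction}

Level $i$ consists of a finite set $X_i$ of \emph{points}, a finite set $\Sigma_i$ of \emph{states}, and a graph on $\Sigma_i$ whose edges we call \emph{moves}. A state $\sigma$ gives each point $x$ a \emph{value} $\sigma(x)$. The value is either $\bot$ or a pair $(\ell,H)$, consisting of an \emph{anchor} $\ell\in[d]$ and a set of \emph{locks} $H\subseteq[d]$. The concept of $\sigma$ is
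\[
C_\sigma=\{x:\sigma(x)=(\ell,\emptyset)\text{ for some }\ell\}.
\]
Level $0$ has one state, no points and no moves.

Suppose that level $i-1$ is given. Let $R=|X_{i-1}|+2$, and fix an injection $p:X_{i-1}\to\{2,\dots,R\}$. Let $E=[d]\times\Sigma_{i-1}$, where the generator $(j,\tau)$ has color $j$ and \emph{content} $\tau$. Let $\Gamma$ be the graph of Section~\ref{sub:geometry} for $E$ and $R$, and let $V$ be its vertex set. Edges inherit the contents of their generators.

\paragraph{Points and states.}
The set $X_i$ consists of all pairs $(u,x)\in V\times X_{i-1}$, together with one \emph{slab point} for each color $j$ and each $j$-slab. We call $u$ the \emph{block} of $(u,x)$. The set of states is $\Sigma_i=V\times\Sigma_{i-1}$.

\paragraph{Values.}
Let $\sigma=(v,\tau)$. The point of a $j$-slab has value $(j,\emptyset)$ if the slab contains $v$, and $\bot$ otherwise. A point $(v,x)$ has value $\tau(x)$.

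Now consider a point $(u,x)$ with $u\ne v$, and put $\delta_k=\dist(u,Z_k(v))$ for $k\in[d]$. We say that the point is
\begin{itemize}
\item \emph{near} if $\dist(u,v)<p(x)$;
\item \emph{docked in color $j$} if $\delta_j=p(x)$.
\end{itemize}
At most one of these $d+1$ alternatives holds. Indeed, a near point has $\delta_k<p(x)$ for all $k$. If $\delta_j=\delta_k=p(x)$ with $j\ne k$, then each of the two slabs meets the ball of radius $p(x)$ around $u$ in a single leaf. These leaves are distinct, since their incident edges in the ball have colors $j$ and $k$. The path between them is a bridge, although both slabs contain $v$. This contradicts Lemma~\ref{lem:geometry}(b).

If no alternative holds, the value of $(u,x)$ is $\bot$. Otherwise, take the first edge of the shortest path from $u$ to $v$ (if near) or to $Z_j(v)$ (if docked in color $j$). Its content $\tau^*$ is the \emph{source} of the point. If $\tau^*(x)=\bot$, the value is again $\bot$. If $\tau^*(x)=(\ell,H)$, the value is $(\ell',H')$, where $\ell'=\ell$ for a near point, $\ell'=j$ for a point docked in color $j$, and
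\begin{equation}\label{eq:locks}
H'=\{k\in H:\delta_k\le1\}\ \cup\ \{k\in\{\ell\}:2\le\delta_k\le p(x)\}.
\end{equation}

Informally, as $v$ moves away from $u$, the first edge leaves its content on the block $u$. Every later edge of color $k$ opens lock $k$, except that it closes this lock on the points that are still near and have anchor $k$. At distance $p(x)$, the point $(u,x)$ is handed over to the slab just entered. It disappears when that slab is left.

\paragraph{Moves.}
The state $(v,\tau)$ has an \emph{inner move} to $(v,\tau')$ for every move $\tau\tau'$ of level $i-1$. For each $j\in[d]$, it also has an \emph{outer move} to $(v^j,\tau)$, where $v^j=v\cdot(j,\tau)$. The generators are involutions, so this defines an undirected graph. By induction, it is regular of degree $di$.

\subsection{Every Example Separates Few Neighbors}

We say that a point \emph{flips} along a move $\sigma\sigma'$ if it lies in $C_\sigma\triangle C_{\sigma'}$.

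\begin{lemma}\label{lem:sensitivity}
On every level, some point flips along each move. Moreover, each point flips along at most two of the moves at any given state.
\end{lemma}

\begin{proof}
We use induction on the level. Along the outer move of color $j$ at $(v,\tau)$, the point of $Z_j(v)$ flips, since $v^j\notin Z_j(v)$ by Lemma~\ref{lem:geometry}(a). Along an inner move, a point of the block $v$ flips by induction. This proves the first claim.

For the second claim, fix the state $(v,\tau)$. The point of a $j$-slab can flip only along the outer move of color $j$. A point $(v,x)$ flips along at most two inner moves by induction. It flips along no outer move: at $(v^j,\tau)$ it is near, its source is $\tau$, and all $\delta_k$ are at most $1$, so its value is still $\tau(x)$.

It remains to consider a point $(u,x)$ with $u\ne v$. Inner moves do not affect it, and the outer move of color $j$ leaves $\delta_k$ unchanged for $k\ne j$. Write $p=p(x)$.

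\smallskip\noindent
\textit{Case 1: $\dist(u,v)<p$.}
At most one outer move goes towards $u$. After any other outer move, of color $j$ say, we have $\delta_j=\dist(u,v)+1\in[2,p]$. The point is then near or docked in color $j$, and its source $\tau^*$ is unchanged. If $\tau^*(x)=\bot$, it does not flip. Otherwise let $\tau^*(x)=(\ell,H)$. By~\eqref{eq:locks}, only lock $j$ can change, and it is present after the move exactly if $j=\ell$. So a point without locks flips only if $j=\ell$, and a point with locks flips only if $j$ is its only lock. In total, it flips along at most two moves.

\smallskip\noindent
\textit{Case 2: $\dist(u,v)\ge p$.}
We claim that at most one color $j$ satisfies $\dist(u,Z_j(v^j))\le p$. Suppose that $j$ and $k$ both do. By Lemma~\ref{lem:geometry}(a), the path $v^j,v,v^k$ is a bridge from $Z_j(v^j)$ to $Z_k(v^k)$. These slabs are therefore disjoint, and their unique bridge lies in the ball of radius $p$ around $u$, which meets both. So $v$ is not a leaf of that ball, and $\dist(u,v)<p$, a contradiction.

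Consider any outer move whose color $j$ is not this exceptional one. After it, $\delta_j>p$, so the point is neither near nor docked in color $j$. If its value was $\bot$, it stays $\bot$. Otherwise it was docked in some color $k$. For $j=k$, its value becomes $\bot$. For $j\ne k$, it stays docked with the same source, and $j$ is removed from its locks. So a point without locks flips only if $j=k$, and a point with locks flips only if $j$ is its only lock. Again it flips along at most two moves.
\end{proof}

\subsection{Counting Traces}

\begin{lemma}\label{lem:primal}
For $n\ge2$, the concepts of level $i$ have at most $(nd)^{O(i+d)}$ traces on any set of at most $n$ points.
\end{lemma}

We first show that vertices and slabs have short descriptions relative to a set $S\subseteq X_i$ with $|S|\le n$. The blocks of the points $(u,x)\in S$ are the \emph{blocks of $S$}. For a given $p\ge2$, the \emph{range} of a distance is the one among the sets
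\[
\{0\},\quad\{1\},\quad\{2,\dots,p-1\},\quad\{p\},\quad\{p+1,p+2,\dots\}
\]
that contains it. The \emph{profile} of an object $Y$ lists, for every $(u,x)\in S$, the range of $\dist(u,Y)$ for $p=p(x)$. If $1\le\dist(u,Y)\le p(x)$, it also lists the first edge of the shortest path from $u$ to $Y$.

\begin{lemma}\label{lem:codes}
Given $S$, one can assign to every object a \emph{code} from a set of size $M=(nd)^{O(1)}$ with the following properties. The code names some blocks of $S$ as \emph{free}, and it determines the profile except for the first edges at the free blocks. Furthermore:
\begin{enumerate}
\item[(i)] A vertex $v$ has at most one free block, and this block is within distance $R$ of $v$. If $v$ is a block of $S$, then $v$ is its own free block.
\item[(ii)] A slab has at most two free blocks. If its slab point is in $S$, then its code identifies it.
\end{enumerate}
\end{lemma}

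\begin{proof}
(i) Vertices with no block of $S$ within distance $R$ share one code. For any other vertex $v$, let $a$ be its gate with respect to the blocks of $S$, and let $h=\dist(v,a)$. By Lemma~\ref{lem:gate}, we have $a=P(t)$ for a path $P$ of length at most $2R$ between two blocks of $S$, possibly equal. There are at most $n^2$ such paths.

For each block $u$ within distance $R$ of $P$, formula~\eqref{eq:line} reads $\dist(a,u)=r_u+|t-t_u|$. The code consists of $P$ and of the signs of
\[
t-t_u\qquad\text{and}\qquad h+r_u\pm(t-t_u)-q,\quad q\in\{0,1,p(x)\},
\]
for all points $(u,x)\in S$ in these blocks. These are $O(n)$ affine functions of $(t,h)$, so there are $n^{O(1)}$ codes. By~\eqref{eq:gate}, the code determines all ranges. For a visible block $u\ne a$, the first edge towards $v$ is the first edge towards $a$, and it is determined by $P$ and the sign of $t-t_u$. The code also shows whether $a$ is a block of $S$, and which one. In that case we declare $a$ free. If $v$ is a block of $S$, then $a=v$ by Lemma~\ref{lem:gate}(i).

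(ii) For a slab $Z$, consider the projections on $Z$ of the blocks of $S$ within distance $R$ of it.

We claim that at most $dn^3$ slabs have three or more distinct projections. Suppose that the same three blocks have distinct projections on each of two different slabs $Z,Z'$ of one color. These slabs are disjoint, and the ball of radius $R$ around each of the three blocks contains their unique bridge. So all three balls lie in one ball of radius $2R$, which is a tree. In a tree, three vertices with distinct projections on a subtree have their median in that subtree. Thus the median lies in $Z\cap Z'$, a contradiction.

These slabs, and those whose slab points are in $S$, receive individual codes with no free block. The remaining slabs without projections share one code. Any other slab $Z$ has projections $v_1,v_2$, possibly equal, and its code is the pair of their codes. For each point of $S$, the range for $Z$ is the smaller of the ranges for $v_1$ and $v_2$. If a block $u\notin Z$ is within distance $R$ of $v_k$, then the path from $u$ to $v_k$ passes through the projection of $u$ on $Z$, so it has the required first edge. We declare the free blocks of $v_1$ and $v_2$ to be free for $Z$.
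\end{proof}

For $J\subseteq[d]$, we define what remains of a state $\sigma$ after the colors in $J$ are erased:
\[
\sigma^J(x)=
\begin{cases}
(\ell,H\setminus J)&\text{if }\sigma(x)=(\ell,H)\text{ and }\ell\notin H\cup J,\\
\bot&\text{otherwise.}
\end{cases}
\]
Note that $\sigma^\emptyset$ determines $C_\sigma$. The following lemma is the core of the argument: the cost of describing a state is additive in the number of levels and the number of surviving colors.

\begin{lemma}\label{lem:erase}
Let $Q=3dM^2$. Let $S\subseteq X_i$ with $|S|\le n$, let $J\subseteq[d]$, and put $s=d-|J|$. There is a family of at most $Q^{i+s}$ functions on $S$ such that, for every $\sigma\in\Sigma_i$, some member differs from $\sigma^J$ at no more than $2(i+s)$ points of $S$.
\end{lemma}

\begin{proof}
We use induction on $i$; the case $i=0$ is trivial. Let $\sigma=(v,\tau)$.

Suppose that we know the code of $v$ and, for each $k\notin J$, either the slab $Z_k(v)$ itself or its code. We claim that this determines $\sigma^J$ on $S$, with two kinds of exceptions:
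\begin{enumerate}
\item[(E1)] the points $(a,x)$ with $\dist(a,v)<p(x)$, where $a$ is the free block of $v$;
\item[(E2)] at most two points for each slab that is known only by its code.
\end{enumerate}
For slab points this is immediate. Let $(u,x)\in S$ be a point not covered by (E1), so that $u\ne v$. The ranges show whether it is near, and whether it is docked in a color outside $J$. If it is neither, then $\sigma^J(u,x)=\bot$. Otherwise its source is known, unless it is docked in a slab $Z$ for which $u$ is free. In that event $p(x)=\dist(u,Z)$. Since $p$ is injective, this happens for at most two points per slab. Once the source is known, so is the anchor $\ell'$, and~\eqref{eq:locks} gives $H'\setminus J$ from the ranges of $\delta_k$ for $k\notin J$. These data determine $\sigma^J(u,x)$, which proves the claim.

We now describe $\sigma^J$ by first recording the code of $v$. The exceptions (E2) are counted as errors.

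\smallskip\noindent
\textit{Case 1: $v$ has no free block.}
Record the codes of the $s$ slabs $Z_k(v)$ with $k\notin J$. There are at most $M^{1+s}\le MQ^{i-1+s}$ descriptions, and at most $2s$ errors.

\smallskip\noindent
\textit{Case 2: $v$ has a free block $a$.}
Let
\[
J_0=\{k\notin J:\dist(a,Z_k(v))\ge2\},\qquad t=|J_0| .
\]
If $a\ne v$, let $(j,\tau^*)$ be the generator of the first edge on the path from $a$ to $v$. If $a=v$, let $j=1$ and $\tau^*=\tau$. Record $j$, the set $J_0$, and the codes of the slabs $Z_k(v)$ for $k\in J_0\cup\{j\}$. For every other $k\notin J$, the slab $Z_k(v)$ equals $Z_k(a)$, so it is known exactly. Thus there are at most $2(t+1)$ exceptions of type (E2).

The code of $v$ shows which points are of type (E1). We claim that each of them satisfies
\begin{equation}\label{eq:erase}
\sigma^J(a,x)=(\tau^*)^{J\cup J_0}(x).
\end{equation}
This is clear if $a=v$ or $\tau^*(x)=\bot$. Otherwise the point is near, with source $\tau^*$ and $\tau^*(x)=(\ell,H)$, and all $\delta_k$ are less than $p(x)$. By~\eqref{eq:locks}, we have $\ell\in H'\cup J$ if and only if $\ell\in H\cup J\cup J_0$. When neither holds, $H'\setminus J=H\setminus(J\cup J_0)$. This proves~\eqref{eq:erase}.

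Apply the induction hypothesis to $\{x:(a,x)\in S\}$ and $J\cup J_0$. It describes the right-hand side of~\eqref{eq:erase} by one of $Q^{i-1+s-t}$ functions, with at most $2(i-1+s-t)$ errors. The total number of errors is at most $2(i+s)$. Since $Q\ge2dM$, the number of descriptions is at most
\[
M\sum_{t=0}^{s}d^{\,t+1}M^{t+1}Q^{i-1+s-t}\le2dM^2Q^{i-1+s}.
\]

Together, the two cases use at most $3dM^2Q^{i-1+s}=Q^{i+s}$ descriptions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
By Lemma~\ref{lem:erase} with $J=\emptyset$, each trace differs in at most $2(i+d)$ points from one of $Q^{i+d}$ sets. So there are at most $Q^{i+d}(n+1)^{2(i+d)}$ traces.
\end{proof}

\subsection{Counting Dual Traces}

\begin{lemma}\label{lem:dual}
For any $m\ge1$ states $\sigma_1,\dots,\sigma_m$ of level $i$, there are at most $(md)^{O(i+d)}$ distinct vectors $(\sigma_1(z),\dots,\sigma_m(z))$ with $z\in X_i$.
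\end{lemma}

\begin{proof}
Fix $m$. For $i\ge1$, let $g_i$ be the largest possible number of such vectors on level $i$, and put $g_0=1$. With $N=m(d+1)$, it suffices to prove that
\begin{equation}\label{eq:dual}
g_i\le N^{O(1)}g_{i-1}+N^{O(d)}.
\end{equation}
Write $\sigma_k=(v_k,\tau_k)$. Let $\calY$ consist of the vertices $v_k$ and the slabs $Z_j(v_k)$, so that $|\calY|\le N$. The slab points give at most $N$ vectors. The vector of a point $(u,x)$ is determined by two things:
\begin{itemize}
\item the ranges of $\dist(u,Y)$ for $Y\in\calY$, with $p=p(x)$;
\item the values of $x$ in the sources used by $\sigma_1,\dots,\sigma_m$, where $\tau_k$ counts as the source if $u=v_k$.
\end{itemize}

By Lemma~\ref{lem:geometry}(b), there are at most $N^2$ bridges of length at most $2R$ between members of $\calY$. Call a vertex \emph{special} if it is some $v_k$, or if it equals $P(t)$ for one of these bridges $P$ and an endpoint $t$ of an interval $I_Y$ from~\eqref{eq:line}, with $Y\in\calY$. There are $O(N^3)$ special vertices.

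\smallskip\noindent
\textit{Case 1: $u$ is special.}
For fixed $u$, there are at most $2N+1$ lists of ranges as $p(x)$ varies. Once the list is fixed, each $\sigma_k$ uses at most one source, and this source is a fixed state of level $i-1$. So this case gives $O(N^4)g_{i-1}$ vectors.

In the other cases $u$ is not special. Let $a$ be its gate with respect to $\calY$. At most $d+1$ objects contain $a$, and a point has at most $d2^d+1$ possible values.

\smallskip\noindent
\textit{Case 2: all objects visible from $u$ contain $a$.}
Record these objects and their ranges. Those that do not contain $u$ are reached through the same first edge, namely the one towards $a$. So there is at most one source, and we record the value of $x$ in it. This gives $N^{O(d)}$ vectors.

\smallskip\noindent
\textit{Case 3: $a=P(t)$ for one of the bridges $P$.}
Let $h=\dist(u,a)$. Record $P$ and the sign of $h$. For every $Y\in\calY$ within distance $R$ of $P$, and both endpoints $e$ of $I_Y$, record the signs of
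\[
t-e\qquad\text{and}\qquad h+r_Y\pm(t-e)-q,\quad q\in\{0,1,p\}.
\]
These are $O(N)$ affine functions of $(t,h,p)$, so there are $N^{O(1)}$ possibilities. They show which objects contain $a$. By~\eqref{eq:gate} and~\eqref{eq:line}, they also determine the ranges of all other objects. Record the ranges of the objects containing $a$, in at most $5^{d+1}$ ways.

If $h>0$, every source is the content of the edge from $u$ towards $a$. If $h=0$, then $u=P(t)$, and $t$ is not an endpoint of any $I_Y$ because $u$ is not special. So every visible object $Y$ not containing $u$ has $t\notin I_Y$. It is reached through one of the edges of $P$ at $u$, and the recorded signs show which one. In both situations there are at most two sources, and we record the values of $x$ in them. This again gives $N^{O(d)}$ vectors.

By Lemma~\ref{lem:gate}(ii), the cases are exhaustive, and~\eqref{eq:dual} follows.
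\end{proof}

We can now assemble the graph.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X$ and $\Sigma$ be the points and states of level $d$. The graph $G$ has vertex set $X\sqcup\Sigma\sqcup\{o\}$. The set $X$ is independent, $\Sigma$ is a clique, each $\sigma\in\Sigma$ is adjacent to the points of $C_\sigma$, and $o$ is adjacent to all other vertices. This is a split graph of diameter at most two. Its balls are the singletons, the set $N[o]=V(G)$, and the sets
\[
N[\sigma]=C_\sigma\cup\Sigma\cup\{o\}\quad(\sigma\in\Sigma),
\qquad
N[x]=\{x,o\}\cup\{\sigma:x\in C_\sigma\}\quad(x\in X).
\]

Let $A$ be a set of $n\ge2$ vertices. By Lemma~\ref{lem:primal}, the sets $N[\sigma]$ have $(nd)^{O(d)}$ traces on $A$. By Lemma~\ref{lem:dual}, so do the sets $N[x]$ with $x\notin A$. The other balls have at most $2n+2$ traces. If $A$ is shattered, then $2^n\le(nd)^{O(d)}$, and so $n=O(d\log d)$. Since $\calN_G\subseteq\calB_G$, this bounds both VC dimensions.

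Now let $T$ be a non-clashing teaching map for $\calN_G$. For every move $\sigma\sigma'$, the set $N[\sigma]\triangle N[\sigma']=C_\sigma\triangle C_{\sigma'}$ is nonempty by Lemma~\ref{lem:sensitivity}. So some point of $T(N[\sigma])\cup T(N[\sigma'])$ flips along this move. There are $d^2|\Sigma|/2$ moves, and each point of $T(N[\sigma])$ flips along at most two moves at $\sigma$. Therefore
\[
\frac{d^2|\Sigma|}{2}\le2\sum_{\sigma\in\Sigma}|T(N[\sigma])| ,
\]
and some teaching set has size at least $d^2/4$. Finally, a non-clashing map for $\calB_G$ restricts to one for $\calN_G$.
\end{proof}

Theorem~\ref{thm:lower} is nearly tight. For large $D$, choosing $d$ of order $D/\log D$ gives a graph with $\vc(\calN_G)\le D$ and $\nctd(\calN_G)=\Omega(D^2/\log^2D)$. On the other hand, every class of VC dimension at most $D$ has $\nctd=O(D^2)$~\cite{HWLW}.

\section{Conclusion}\label{sec:conclusion}

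The inequality $\nctd(\calN_G)\le\vc(\calN_G)$, valid for planar graphs, fails almost quadratically for split graphs. Self-duality alone therefore does little for teaching. Under linear neighborhood complexity, by contrast, the worst cases of the two parameters have the same order.

We leave three questions open. First, can the logarithmic factor in Theorem~\ref{thm:lower} be removed? Second, suppose that $\calN_G$ has at most $c|A|^k$ traces on every nonempty set $A$, for a fixed $k>1$. Is $\nctd(\calN_G)=O_k(\log c)$? Lemma~\ref{lem:two} needs $k=1$, while the exponent in our lower bound grows with $d$. Third, for graphs of neighborhood complexity at most $c$, the largest $\nctd$ lies between $(\frac12-o(1))\log c$ and $(2+o(1))\log c$. What is the right constant?

\end{document}
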